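\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimum Exogenous Cardinality Identifies Random Causal Models:\\
Graph, Mechanisms and an Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a discrete causal model can be recovered from its exact observational distribution by choosing the explanation with the fewest exogenous states. This principle was introduced to decide which of two variables is the cause. We show that for random models it determines the graph, the mechanisms and the exogenous distributions, and hence all counterfactuals. Fix a directed acyclic graph without hidden confounders, on variables with $n\to\infty$ states. Draw the source and exogenous distributions uniformly, and give every other variable a uniformly random mechanism with at least $n\ln^2 n$ exogenous states. If each variable with $k\ge1$ parents has at most $n^k(n-1)$ exogenous states, then with high probability the true model is the unique smallest explanation among all unconfounded acyclic models. The threshold is exact: one more state at a single variable destroys uniqueness. Given polynomially many bits of each probability, a polynomial time algorithm finds the graph in this whole range, and finds every mechanism with at most $(1-\varepsilon)n^2$ exogenous states. We also obtain point identification in instrumental variable models with a large instrument, a random treatment mechanism and a generic confounder of limited cardinality. The main step is to show that the hyperplane spanned by random vertices of a product of large simplices contains no further vertex.
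\end{abstract}

\section{Introduction}

A structural causal model answers questions about observations, interventions and counterfactuals \cite{Pearl}. Without assumptions, each of these levels leaves the next one undetermined \cite{BCII}. The joint distribution does not fix the graph, and the graph together with all experiments does not fix the functions. For categorical variables one therefore usually settles for bounds on counterfactuals \cite{BalkePearl,ZTB}. Point identification is known under restrictions on the form of the functions, such as suitable invertibility in the noise \cite{NAS}.

Kocaoglu, Dimakis, Vishwanath and Hassibi \cite{KDVH} proposed to leave the functions unrestricted and to ask instead that the exogenous variable be simple. Let $Y=f(X,E)$, where $X$ and $Y$ have $n$ states. They show that for generic $f$ and generic distributions, a model in the reverse direction needs at least $n(n-1)$ exogenous states, whereas $n(n-1)+1$ states always suffice. So the $H_0$ entropy (log-cardinality) of $E$ reveals the direction when $E$ has fewer than $n(n-1)$ states. They also point out two limitations. Many pairs $(f,E)$ give the same distribution, so they do not try to recover the true pair. Moreover, minimizing the cardinality is NP hard. It is now known to be hard to approximate within some constant factor \cite{Wang}.

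Later work concentrated on Shannon entropy. For random functions, Compton et al.\ identify the direction when the exogenous entropy is bounded \cite{CKGK}, and identify graphs of bounded size when it is $o(\log\log n)$, under support conditions \cite{CGKK}. These results do not restrict the cardinality, and \cite{CKGK} has finite sample guarantees. They recover arrows, and not the functions behind them.

The closest work on recovering the functions comes from ranking. Jagabathula and Shah \cite{JS} recover a mixture of up to $(1-\varepsilon)n\ln n$ random permutations from its $n\times n$ table of marginals. They assume that the weights satisfy no small integer relation, an idea that we also use. They further need each permutation to own an entry of the table. In our setting every entry is a sum of about $n$ or more unknown weights near the threshold, so no such entry is available.

What replaces it is a statement about spans. Odlyzko \cite{Odlyzko} proved that $N-10N/\ln N$ random sign vectors in $\R^N$ typically span no sign vectors other than themselves and their negatives. Kahn, Koml\'os and Szemer\'edi \cite{KKS} extended this to $N-C$ vectors. We need a statement of this type for sparse vectors with dependent coordinates, and for an exact threshold we need it for $N-1$ vectors.

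\subsection{Our contributions}

We show that, for random mechanisms, both limitations can largely be removed without strengthening the bound on the number of exogenous states. The \emph{size} of a model is the total number of states of its exogenous variables. For two variables this is the score $|X|+|E|$ of \cite{KDVH}.

\begin{itemize}
\item In the random model of Definition \ref{def:random}, on any fixed graph, the true model is with high probability the only unconfounded model of its size or less, provided that each variable with $k\ge1$ parents has at most $n^k(n-1)$ exogenous states. This fails as soon as one variable has more (Theorem \ref{thm:main}).
\item Identifying the graph needs no randomness in the mechanisms. Two explicit nondegeneracy conditions, the same cardinality bound and generic exogenous distributions suffice (Theorem \ref{thm:graph}).
\item For $m$ between $n$ and a fixed power of $n$, the span of $m(n-1)$ random functions $[m]\to[n]$, written as $0/1$ vectors, contains no other function with high probability (Theorem \ref{thm:rigid}). This also identifies causal effects in certain confounded models with an instrument (Corollary \ref{cor:iv}).
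\item In the random model, given polynomially many bits of the distribution, we find the graph in polynomial time up to the exact threshold. We also find each mechanism with at most $(1-\varepsilon)n^2$ exogenous states, which is asymptotically optimal for a variable with one parent (Theorem \ref{thm:alg}).
\end{itemize}

All results concern the population distribution. Section \ref{sec:limits} explains why high precision cannot be avoided.

\subsection{Background and Notation}

A \emph{causal model} on $X_1,\dots,X_d\in[n]$ consists of a directed acyclic graph $D$, independent exogenous variables $E_i\in[\theta_i]$ with distributions $w_i$, and equations $X_i=f_i(X_{Pa_i},E_i)$. Its size is $\sum_i\theta_i$. We regard two models as \emph{the same} if they agree after renaming exogenous states and deleting arrows on which the functions do not depend. Models that are the same agree on every counterfactual.

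Consider one equation $Y=f(X,E)$, where $X\in[m]$ lists the configurations of the parents and $E\in[\theta]$ has distribution $w$. A pair $a=(x,y)\in[m]\times[n]$ is a \emph{cell}, and the $n$ cells with a given $x$ form a \emph{block}. Put $S_{x,y}=\{e:f(x,e)=y\}$. A \emph{response vector} is a vector in $\{0,1\}^{mn}$ with a single $1$ in each block. It encodes a function $[m]\to[n]$. The response vectors span the space of vectors with equal block sums, which has dimension $m(n-1)+1$.

Let $\M$ be the $mn\times\theta$ matrix whose column $M_e$ encodes $f(\cdot,e)$. This is the block partition matrix of \cite{KDVH}. We write $\mat{Y|X}$ for the \emph{table} of conditional probabilities, viewed as a vector in $\R^{mn}$, so that $\mat{Y|X}=\M w$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\section{Causal Model with Fewest Exogenous States}

We first state the main result, and then the two theorems from which it follows. Longer proofs are in the Appendix.

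\begin{definition}[\bf Random Model]\label{def:random}
Fix a directed acyclic graph $D$ on $d$ nodes. At a source, $\theta_i=n$ and $X_i=E_i$. At every other node, put $m_i=n^{|Pa_i|}$, take any $\theta_i\ge n\ln^2n$, and draw $f_i:[m_i]\times[\theta_i]\to[n]$ uniformly. Draw each $w_i$ uniformly from its simplex. All draws are independent.
\end{definition}

The lower bound on $\theta_i$ ensures that, with high probability, every configuration of the variables occurs. A mechanism cannot be learned at parent configurations that never occur.

\begin{theorem}[\bf Identifiability of the Causal Model]\label{thm:main}
The following hold with high probability in the random model.
\begin{enumerate}
\item[(a)] If $\theta_i\le m_i(n-1)$ at every non-source, then every causal model, on any graph, with the same joint distribution and no larger size is the same as the true model.
\item[(b)] If $\theta_i>m_i(n-1)$ at some non-source $i$, then some model on $D$ of no larger size has the same joint distribution, but a different joint law of the potential outcomes $(f_i(x,E_i))_{x\in[m_i]}$.
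\end{enumerate}
\end{theorem}

For a pair $X\to Y$ the threshold is $n(n-1)$. Thus, for random functions, the cardinality bound under which \cite{KDVH} obtain the direction also determines $f$ and the distribution of $E$.

Our basic tool is the rational structure of a table. A \emph{relation} of $T\in\R^{mn}$ is a rational vector $z$ with $\ip zT=0$. Let $V(T)$ be the orthogonal complement of the relations. It is the smallest subspace defined over $\Q$ that contains $T$. Its dimension $\rho(T)$ equals the dimension over $\Q$ of the span of the entries of $T$.

\begin{lemma}\label{lem:hull}
Let $T=\M w$, where $\M$ has $\theta$ columns. Then $\theta\ge\rho(T)$, and in case of equality the columns are a basis of $V(T)$. If the entries of $w$ are linearly independent over $\Q$, then $V(T)$ is the column span of $\M$.
\end{lemma}
\begin{proof}
The column span is defined over $\Q$ and contains $T$, so it contains $V(T)$. If the entries of $w$ are independent over $\Q$, a rational $z$ satisfies $\ip{\M^Tz}{w}=0$ only when $\M^Tz=0$.
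\end{proof}

\subsection{Identifiability of the graph}

\begin{definition}
A mechanism is \emph{separating} if its sets $S_a$ are nonempty and pairwise distinct. The exogenous distributions are \emph{generic} if their $\sum_i(\theta_i-1)$ free probabilities are algebraically independent over $\Q$.
\end{definition}

Separation slightly strengthens the notion of a generic function in \cite{KDVH}. Distributions drawn from a density are generic with probability $1$. Under these two conditions the joint distribution is positive. Recall that the Markov blanket of a node consists of its parents, its children and the other parents of its children.

\begin{lemma}\label{lem:nonsink}
Suppose that all mechanisms are separating and the exogenous distributions are generic. Let $v$ be a node that has a child, and let $B$ be its Markov blanket. Then every relation of $\mat{X_v|X_B}$ is constant on each block. Hence $\rho(\mat{X_v|X_B})=n^{|B|}(n-1)+1$.
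\end{lemma}

So the table of a variable given all the others has a nontrivial relation only if that variable is a sink. Together with a count of transcendence degrees, this identifies the graph.

\begin{theorem}[\bf Identifiability of the Graph]\label{thm:graph}
Let $n\ge2$, let $X_i=E_i$ at the sources, and let the exogenous distributions be generic. Suppose that at each non-source the mechanism is separating, $\theta_i\le m_i(n-1)$, and the columns of its matrix $\M_i$ are linearly independent. Then every model with the same joint distribution and no larger size has graph $D$, after idle arrows are deleted. Its response vectors at node $i$ form a basis of the column span of $\M_i$.
\end{theorem}

\subsection{Identifiability of the mechanism}

It remains to see whether that span has a second basis of response vectors.

\begin{definition}
$\M$ is \emph{rigid} if its columns are linearly independent and are the only response vectors in their span.
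\end{definition}

\begin{theorem}[\bf Rigidity]\label{thm:rigid}
Fix $k\ge1$. Let $n\le m\le n^k$ and $\theta\le m(n-1)$, and let $f:[m]\times[\theta]\to[n]$ be uniformly random. Then $\M$ is rigid with probability $1-O_k(n^{-1/7})$.
\end{theorem}

At $\theta=m(n-1)$ the span is a hyperplane in the space of all response vectors, and almost all of the $n^m$ response vectors must be shown to miss it. We do not bound these events one at a time. Instead we show that the columns generate almost the whole integer lattice in their span. If the span contained another response vector, exchanging it for a column would often destroy this property. But a random exchange preserves the uniform distribution on independent tuples, so this must be rare.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Since $\theta_i\ge n\ln^2n$, a given set $S_a$ is empty with probability at most $\ee^{-\ln^2n}$. The same bound holds for the event that two given sets coincide. There are polynomially many cells, so with high probability all mechanisms are separating. By Theorem \ref{thm:rigid} they are also rigid; at sources this is trivial. By Theorem \ref{thm:graph}, a competing model has the same graph and the same response vectors. These are linearly independent, so their probabilities agree too.

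(b) Put $N=m_i(n-1)+1$. With high probability the first $N$ columns of $\M_i$ are distinct, so the law $\mu$ of the response vector at node $i$ has at least $N$ support points. Every linear dependence among response vectors has coefficients summing to zero. If the support is dependent, move $\mu$ along a dependence until a weight vanishes. Otherwise the support is a basis with $N$ elements. As $n^{m_i}>N$, some response vector $g$ lies outside the support and is a combination of it. Move weight to $g$ along this dependence until an old weight vanishes. In both cases the law changes, the table does not, and the support does not grow.
\end{proof}

\subsection{A hidden confounder}

Rigidity also identifies causal effects that are ordinarily only bounded \cite{BalkePearl}. An \emph{instrumental variable model} is given by $X=g(Z,U)\in[n]$ and $Y=h(X,U)$. Here $Z\in[m]$ is observed, has full support and is independent of the hidden variable $U\in[\theta]$, which carries all the noise in $X$ and $Y$.

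\begin{corollary}\label{cor:iv}
Fix $k$. Let $n\ln^2n\le m\le n^k$ and $\theta\le m(n-1)$, and let $g$ be uniformly random. With high probability the following holds for every $h$ and every distribution $w$ of $U$ whose entries are linearly independent over $\Q$. Among instrumental variable models with at most $\theta$ hidden states, the law of $(Z,X,Y)$ determines $g$, $h$ and $w$ up to renaming the hidden states.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:hull} and Theorem \ref{thm:rigid}, $\mat{X|Z}$ determines $g$ and $w$. The probability $p(x,y|z)$ is the sum of $w_u$ over $\{u:g(z,u)=x,\ h(x,u)=y\}$. Distinct subsets have distinct sums, so $h(g(z,u),u)$ is determined for all $z,u$. Finally, every $g(\cdot,u)$ is onto, except with probability at most $\theta n\,\ee^{-m/n}=o(1)$.
\end{proof}

\section{Finding the Causal Model in Polynomial Time}

The algorithm computes $V(T)$ by lattice reduction and then searches it for response vectors. This outline comes from the attack of Nguyen and Stern on hidden subset sums \cite{NS}. For the search we use linear programs, in the spirit of the dictionary learning method of Spielman, Wang and Wright \cite{SWW}. The point is that a bounded number of entries singles out a column, even among fractional solutions.

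\begin{proposition}\label{prop:lp}
For every $\varepsilon>0$ there is an integer $t$ with the following property. Let $m=n$ and $\theta\le(1-\varepsilon)n^2$, and let $f$ be uniformly random. With high probability, for every $e$, the column $M_e$ is the only nonnegative vector $v$ in the column span with block sums $1$ and $v_{x,f(x,e)}=1$ for $x=1,\dots,t$.
\end{proposition}

\begin{algorithm}[ht]
\small
\caption{Causal Model Recovery}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} the joint distribution, to $n^C$ bits per entry, and $\varepsilon$. Take $t$ from Proposition \ref{prop:lp}.
\State $W\gets[d]$
\While{$W\ne\emptyset$}
\State For $v\in W$, let $B_v$ be the set of variables on which $p(x_v|x_{W\setminus v})$ depends.
\State For $v\in W$, compute $V_v=V(\mat{X_v|X_{B_v}})$ by lattice reduction.
\State Choose $v$ with $B_v=\emptyset$ or $\dim V_v\le n^{|B_v|}(n-1)$. Output $Pa_v=B_v$ and $\theta_v=\dim V_v$.
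\If{$B_v\ne\emptyset$ and $\theta_v\le(1-\varepsilon)n^2$}
\State Let $V'$ be the projection of $V_v$ to the first $n$ blocks.
\For{$(y_1,\dots,y_t)\in[n]^t$}
\State Look for a table in $V'$ that equals $1$ at $(1,y_1),\dots,(t,y_t)$, by linear programming.
\State If the table found is a response vector, record its preimage in $V_v$.
\EndFor
\State Output the matrix $\M_v$ of recorded vectors and solve $\M_vw_v=\mat{X_v|X_{B_v}}$ by least squares.
\EndIf
\State $W\gets W\setminus\{v\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\bf Efficient Recovery]\label{thm:alg}
Fix $d$ and $\varepsilon>0$. Consider the random model with $\theta_i\le m_i(n-1)$ at every non-source. For a suitable $C=C(d)$, Algorithm \ref{alg} runs in time $n^{O_{d,\varepsilon}(1)}$. With high probability it outputs $D$ and all $\theta_i$. At every non-source with $\theta_i\le(1-\varepsilon)n^2$ it also outputs $f_i$ exactly and $w_i$ to within $2^{-n}$, up to renaming exogenous states.
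\end{theorem}

\section{Limitations}\label{sec:limits}

Polynomially many bits are necessary. For two variables, an input with $b$ bits per entry takes at most $2^{bn^2}$ values, and one output is correct for at most $\theta!$ of the $n^{n\theta}$ mechanisms. For $\theta\le n^2$, recovery with constant probability therefore needs $b\ge(1-o(1))(\theta/n)\log_2n$. This is of order $n\log n$ near the threshold. Our results are thus not guarantees for samples of moderate size.

Theorem \ref{thm:main} compares unconfounded models only, and Corollary \ref{cor:iv} assumes the graph. We do not know whether mechanisms with several parents can be found efficiently up to their threshold.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:nonsink}}

For a configuration $b$ of $X_B$ and a value $x$ of $X_v$, let $\ell_{b,x}(w_v)=p(x|x_{Pa_v})$. Let $\beta_b(x)=\prod_cp(x_c|x_{Pa_c})$, where $c$ runs over the children of $v$. Then
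\[
p(x|b)=\frac{\beta_b(x)\,\ell_{b,x}(w_v)}{R_b(w_v)},\qquad R_b=\sum_x\beta_b(x)\,\ell_{b,x}.
\]
Each factor of $\beta_b(x)$ is the sum of the entries of $w_c$ over one of the sets $S_a$ of the child $c$. The equations below are homogeneous in each $w_i$ and have rational coefficients. By genericity, they hold at the true distributions only if they hold identically.

We claim that the $R_b$, as linear forms in $w_v$, are pairwise non-proportional. By separation and unique factorization, $\beta_b(1),\dots,\beta_b(n)$ are distinct. So the level sets of the coefficients of $R_b$ are the sets $S_a$ of $v$ in the block selected by $b$. If $R_b$ and $R_{b'}$ are proportional, separation shows that $b$ and $b'$ agree on $Pa_v$, and then
\[
\beta_b(1)\beta_{b'}(2)=\beta_b(2)\beta_{b'}(1).
\]
If $b\ne b'$, they differ at some child $c$ or at another parent of $c$. The four factors involving $w_c$ then belong to four different cells, which contradicts unique factorization.

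Let $z$ be a relation and put $N_b=\sum_xz_{b,x}\beta_b(x)\ell_{b,x}$. Then $\sum_bN_b/R_b=0$ identically in $w_v$. Clearing denominators and using the claim shows that $R_b$ divides $N_b$, so $N_b$ is a scalar multiple of $R_b$. The forms $\ell_{b,1},\dots,\ell_{b,n}$ have disjoint nonempty supports. Hence $z_{b,x}$ does not depend on $x$. \qed

\subsection{Proof of Theorem \ref{thm:graph}}

The field $\mathbb K$ generated by the joint probabilities is also generated by the true tables. Since each $\M_i$ has independent columns, $\mathbb K$ is generated by the $w_i$. So it has transcendence degree $\sum_i(\theta_i-1)$.

Take a competing model with $\theta_i'$ states at node $i$, and number the nodes in a topological order of its graph. Let $T_i$ be the table of $X_i$ given $X_1,\dots,X_{i-1}$. Choose a basis containing $1$ for the $\Q$-span of the entries of $T_i$. The other basis elements, over all $i$, generate $\mathbb K$. With Lemma \ref{lem:hull} this gives
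\[
\sum_i(\theta_i-1)\le\sum_i(\rho(T_i)-1)\le\sum_i(\theta_i'-1)\le\sum_i(\theta_i-1).
\]
Therefore $\theta'_i=\rho(T_i)$ for every $i$, and these generators are algebraically independent, however the bases were chosen.

Suppose that the order is not topological for $D$. Let $v$ be the last node that has an earlier child $c$ in $D$. Then $[v]$ is closed under taking parents in $D$, and we apply Lemma \ref{lem:nonsink} to the submodel on $[v]$. The table $T_v$ consists of copies of $Q=\mat{X_v|X_B}$, and the $n^{|B|}(n-1)$ free entries of $Q$, together with $1$, form a basis as above. So these entries are algebraically independent over the field generated by the law of $(X_1,\dots,X_{v-1})$.

Write $x,y,u$ for the values of $X_v$, of $X_c$ and of the other parents of $c$. Since $\theta_c\le m_c(n-1)$, there is a relation
\begin{equation}\label{eq:rel}
\sum_{x,u,y}z_{x,u,y}\,p(y|x,u)=0
\end{equation}
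that is not constant on every block. Express $p(y|x,u)$ through the joint law $p(x_1,\dots,x_{v-1})Q(x_v|x_B)$. By algebraic independence, \eqref{eq:rel} remains true when $Q$ is replaced by any positive table.

The blanket $B$ contains $c$ and its other parents. So we may take $Q(x|u,y)=q(x|u)T(y|x,u)/p(y|u)$, for any positive tables $q,T$ with $\sum_xq(x|u)T(y|x,u)=p(y|u)$. Then \eqref{eq:rel} says that $z$ is a relation of $T$. Fix $(x_0,u_0)$ and a positive distribution $\nu$ on $[n]$. For small $\delta>0$ take $q(x_0|u_0)=\delta$ and
\[
T(\cdot|x_0,u_0)=\nu,\qquad T(\cdot|x,u_0)=\frac{p(\cdot|u_0)-\delta\nu}{1-\delta}\quad(x\ne x_0),\qquad T(\cdot|x,u)=p(\cdot|u)\quad(u\ne u_0).
\]
Letting $\delta\to0$ shows that $\sum_yz_{x_0,u_0,y}\,\nu_y$ does not depend on $\nu$. So $z$ is constant on every block, a contradiction.

The order is therefore topological for $D$. Thus $T_i$ is the true table at $i$, repeated over the values of the earlier variables outside $Pa_i$. By Lemma \ref{lem:hull}, the competing response vectors form a basis of the correspondingly repeated column span of $\M_i$. They do not depend on variables outside $Pa_i$, and by separation they depend on each variable in $Pa_i$. \qed

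\subsection{Two estimates for random mechanisms}

From now on $f$ is uniformly random, $n\le m\le n^k$, $\theta\le m(n-1)$, $n$ is large, and $L=\ln n$. The letters $C$ and $\gamma$ denote large and small positive constants that may depend on $k$. Let $\mat J$ be the all-ones matrix and put $\A=\M-\mat J/n$.

\begin{lemma}\label{lem:reg}
There is a constant $K\ge2$ such that, with probability $1-O(1/n)$, we have $\|\A\|\le K\sqrt m$, every $|S_a|$ is at most $2m$, and any two columns share at most $mL/n$ cells.
\end{lemma}
\begin{proof}
The last two claims are Chernoff bounds. For the first we use \cite[Theorem 5.2]{LR}. It states that if a graph on $N$ vertices has independent edges with probabilities at most $\Delta/N$, where $\Delta\ge\ln N$, then its centered adjacency matrix has norm at most $C\sqrt\Delta$ with probability at least $1-N^{-10}$. Hence an $mn\times\theta$ matrix $\mat B$ of independent Bernoulli$(1/n)$ entries satisfies $\EE(\|\mat B-\mat J/n\|-C\sqrt m)_+\le n^{-9}$.

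If column $e$ of $\mat B$ has exactly one $1$ in block $x$, let $f(x,e)$ be its position. Otherwise draw $f(x,e)$ independently and uniformly. Then $f$ is uniform, and $\EE[\mat B-\mat J/n\mid f]=\alpha\A$ with $\alpha=(1-1/n)^{n-1}\ge1/\ee$. Apply the inequalities of Jensen and Markov.
\end{proof}

Since $\A w$ has zero block sums, on this event every $w\in\R^\theta$ satisfies
\begin{equation}\label{eq:l2}
\|\M w\|_2^2\le\frac mn\Big(\sum_ew_e\Big)^2+K^2m\|w\|_2^2 .
\end{equation}
Take $w$ to be the indicator of a set $U$ with $u$ elements. Then $\|\M w\|_1=mu$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:exp}
|\{a:S_a\cap U\ne\emptyset\}|\ge\frac{m\min(u,n)}{1+K^2}.
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $c$ be a vector of $\theta$ elements of an abelian group. For a character $\chi$, put $F(\chi)=\exp\big(-\frac1{2n}\sum_e(1-\operatorname{Re}\chi(c_e))\big)$. For all characters $\chi_1,\dots,\chi_n$ and all $x$,
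\[
\Big|\EE\prod_y\chi_y\big((\M c)_{x,y}\big)\Big|\le\frac1n\sum_{y'}\prod_{y\ne y'}F(\chi_y\overline{\chi_{y'}}).
\]
\end{lemma}
\begin{proof}
The left side equals $\prod_e|\frac1n\sum_y\chi_y(c_e)|$. By $|\zeta|\le\exp(-(1-|\zeta|^2)/2)$, it is at most the geometric mean over $y'$ of the products on the right. This is at most their arithmetic mean.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

A subfamily of a rigid family of columns is rigid, so we take $\theta=m(n-1)$. Put $P=\exp(\theta^{0.45})$. Steps 1--3 study the kernel of $\M$ modulo an integer. As in Nguyen and Wood \cite{NW}, moderate moduli are treated one at a time, and large primes are treated by listing the divisors of a minor. Their results do not cover our matrix, so we prove what we need. Step 4 combines the estimates, and Step 5 is the exchange argument.

\subsubsection*{Step 1: Sparse vectors modulo all primes}

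\begin{lemma}\label{lem:chain}
Let $r_1,\dots,r_h\in\{0,1\}^u$ be independent random vectors. Let $\mathcal F$ be a family of vectors of length $u$, each over some prime field, such that $\PP(\ip c{r_j}\ne0)\ge\beta$ for all $c\in\mathcal F$ and all $j$. If $\beta h\ge2u\log_2(2u)$, then the probability that some $c\in\mathcal F$ is orthogonal to every $r_j$ is at most $\ee^{-\beta h/8}$.
\end{lemma}
\begin{proof}
Let $\Lambda_j\subseteq\Z^u$ be generated by $r_1,\dots,r_j$. Its covolume in its own span is at least $1$. A step that raises the rank multiplies the covolume by at most $\sqrt u$. Any other step that enlarges the lattice at least halves it. So the lattice grows at most $u\log_2(2u)\le\beta h/2$ times.

As long as some $c\in\mathcal F$ is orthogonal to $\Lambda_{j-1}$, step $j$ enlarges the lattice with conditional probability at least $\beta$. The probability in question is therefore at most $\PP(\mathrm{Bin}(h,\beta)\le\beta h/2)\le\ee^{-\beta h/8}$.
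\end{proof}

For a vector $z$ indexed by cells, let $u_x$ be $n$ minus the multiplicity of a most frequent value in block $x$. The \emph{weight} of $z$ is $\sum_xu_x$.

\begin{lemma}\label{lem:sparse}
With probability $1-O(1/n)$, the following hold for all primes $p$.
\begin{enumerate}
\item[(a)] If $c\in\F_p^\theta$ has between $2$ and $\theta/L^2$ nonzero entries, then $\M c$ has more than $m$ nonzero entries.
\item[(b)] If $z\in\F_p^{mn}$ is orthogonal to all but at most $3m^{0.9}$ columns, then its weight is $0$ or exceeds $\theta/L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $U$ be the support of $c$ and $u=|U|$. If $u\le n/(3L)$, then by Lemma \ref{lem:reg} each column in $U$ has at least $2m/3$ cells shared with no other column in $U$. This suffices.

Let $u>n/(3L)$. In each block pair the cells with labels $(1,2),(3,4),\dots$, and condition on the unions $S_a\cup S_{a'}$ of all pairs. These unions are split independently and uniformly. Fix $U$ and a set $Z$ of $m$ cells. We need only consider $U$ for which $h\ge\gamma m\min(u,n)$ pairs avoid $Z$ and have a union meeting $U$. This condition depends only on the unions, and it holds for every $U$ when \eqref{eq:exp} does.

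Take one row of $\M$ from each such pair, restricted to $U$. A vector with no zero entry is orthogonal to such a row with probability at most $1/2$. Since $(u+m)L=o(h)$, Lemma \ref{lem:chain} applies. So the probability that some $c$ with support $U$ has $\M c$ supported in $Z$ is at most $\ee^{-h/16}$. This absorbs the $\ee^{C(u+m)L}$ choices of $U$ and $Z$.

(b) Subtract a most frequent value from each block of $z$. The result $z'$ has a support $Z$ whose size $u$ is the weight of $z$, and $\ip z{M_e}=\ip{z'}{M_e}+z_0$ for a constant $z_0$. For fixed $z$, this is nonzero with probability at least $\beta=\min(1,u/n)/13$. Indeed, if some $u_x\ge n/10$, condition on the other blocks. Otherwise choose blocks of total weight $u'\in[\min(u,n/10),n/5]$ and condition on the rest. The chosen blocks contribute $0$ with probability at least $4/5$. They contribute exactly one nonzero term with probability at least $4u'/(5n)$. So they miss any given value with probability at least $\beta$.

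Fix $Z$ with $1\le u\le\theta/L^2$, and fix the exceptional columns. Apply Lemma \ref{lem:chain} to the vectors $(M_e|_Z,1)$ of the remaining $h\ge\theta/2$ columns. We have $\beta h\ge\gamma m\min(u,n)$, so $(u+m^{0.9})L=o(\beta h)$. This verifies the hypothesis of the lemma and pays for the union bound.
\end{proof}

In particular, a nonzero kernel vector of $\M$ modulo a prime has more than $\theta/L^2$ nonzero entries.

\subsubsection*{Step 2: Moderate moduli}

Call $c\in\Z_q^\theta$ \emph{dense} if $bc$ has more than $\theta/L^2$ nonzero entries for every nonzero $b\in\Z_q$. The next proof uses the level sets of Hal\'asz \cite{Halasz}. Counting the exceptional vectors, instead of describing them, follows the approach of \cite{FJLS}.

\begin{lemma}\label{lem:count}
Let $2\le q\le\exp(\theta^{0.46})$, let $\mathcal C$ be a set of dense vectors, and let $g\in\Z_q^{mn}$. Then
\[
\PP(\M c=g\text{ for some }c\in\mathcal C)\le\ee\,|\mathcal C|\,q^{-\theta}+0.95^\theta .
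\]
\end{lemma}
\begin{proof}
Put
\[
\delta(t)=1-\cos(2\pi t/q),\qquad\Delta(b)=\sum_e\delta(bc_e),\qquad\Psi_\lambda(c)=\sum_{b\in\Z_q}\ee^{-\lambda\Delta(b)},
\]
and let $\lambda=1/(2n)$. Fourier inversion and Lemma \ref{lem:fourier} bound the probability of any value of one block of $\M c$ by $(\Psi_\lambda(c)/q)^{n-1}$. Blocks are independent, so $\PP(\M c=g)\le q^{-\theta}\Psi_\lambda(c)^\theta$. We sum this over three classes of vectors.

\emph{First class:} $\Delta(b)>n\theta^{0.47}$ for all $b\ne0$. Then $\Psi_\lambda(c)\le1+1/\theta$, and these vectors contribute at most $\ee|\mathcal C|q^{-\theta}$.

\emph{Second class:} the other vectors with $\Psi_\lambda(c)\le3/2$. For $b\ne0$ and uniform $t$, the variable $\delta(bt)\in[0,2]$ has mean $1$, so $\EE\,\ee^{-\delta(bt)}\le(1+\ee^{-2})/2<0.57$. By Markov's inequality, the fraction of $\Z_q^\theta$ outside the first class is at most $q\exp(n\theta^{0.47})\,0.57^\theta\le0.6^\theta$. So the second class contributes at most $0.9^\theta$.

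\emph{Third class:} dense vectors with $\Psi_\lambda(c)>3/2$. Let $j=112$ and $T(s)=\{b:\Delta(b)\le s\}$. Since $\sqrt\Delta$ is subadditive, the $j$-fold sumset of $T(s)$ lies in $T(j^2s)$. By density, the average of $\Delta$ over a nontrivial subgroup exceeds $\theta/L^2$. So if $j^2s\le\theta/L^2$, the sumset, which contains $0$, has trivial stabilizer. Kneser's theorem \cite[Chapter 4]{Nathanson} says that a sum of $j$ sets with trivial stabilizer has at least their total size minus $j-1$ elements. Thus
\begin{equation}\label{eq:kneser}
|T(j^2s)|\ge j\,(|T(s)|-1).
\end{equation}
Now $\Psi_\lambda(c)=\int_0^\infty|T(s/\lambda)|\ee^{-s}ds$. The range $s>\theta^{0.47}$ contributes $o(1)$, and \eqref{eq:kneser} applies on the rest. With $\lambda'=\lambda/j^2$ we get
\[
\Psi_{\lambda'}(c)\ge j(\Psi_\lambda(c)-1-o(1))\ge28\,\Psi_\lambda(c).
\]
Hence the third class contributes at most $2^{-\theta}$, provided that
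\begin{equation}\label{eq:moment}
\EE\,\Psi_{\lambda'}(c)^\theta\le14^\theta\qquad\text{for uniform }c\in\Z_q^\theta .
\end{equation}

We prove \eqref{eq:moment}. Let $r=\lceil\theta^{0.47}\rceil$. For a sequence $I$ of at most $r$ indices, put
\[
\Phi(I)=\sum_b\exp\Big(-\sum_{e\in I}\delta(bc_e)\Big)\in[1,q].
\]
Let $\mu_I$ be the probability measure on $\Z_q$ proportional to the summands, and let $W_I=\{t:\EE_{b\sim\mu_I}\delta(bt)\le1/2\}$. On $W_I$ the Fourier transform of $\mu_I$ has modulus at least $1/2$, while $\max\mu_I=1/\Phi(I)$. Parseval's identity gives $|W_I|\le4q/\Phi(I)$. Let $\eta(I)$ be the fraction of $e\in[\theta]$ with $c_e\notin W_I$, and put
\[
H(c)=\max_I\Phi(I)^{1-\eta(I)}.
\]
For fixed $I$ we have $\Phi(I)^{\theta(1-\eta(I))}=\prod_e\Phi(I)^{1\{c_e\in W_I\}}$. Given the coordinates in $I$, the other factors are independent with mean at most $5$. Hence $\EE H(c)^\theta\le2\theta^rq^r5^\theta=(5+o(1))^\theta$.

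It remains to show that $\Psi_{\lambda'}(c)\le\ee H(c)$ for every $c$. Fix $c$, and build $I$ by appending independent uniform indices. Since $\ee^{-s}\le1-0.4s$ on $[0,2]$, one step takes $\Phi=\Phi(I)$ to a value with conditional mean at most
\[
\Phi\Big(1-\frac{\eta(I)}5\Big)\le\Phi\Big(1-\frac{\ln(\Phi/H)}{5\ln q}\Big).
\]
The right side is concave in $\Phi$. So if $\phi_i$ is the mean of $\Phi$ after $i$ steps, Jensen's inequality gives $\ln(\phi_{i+1}/H)\le(1-\frac1{5\ln q})\ln(\phi_i/H)$. As $\phi_0=q$, $H\ge1$ and $r/\ln q\ge\theta^{0.01}$, we get $\phi_r\le\ee H$. Finally $r/\theta\le\lambda'$, and Jensen's inequality gives $\phi_r\ge\Psi_{r/\theta}(c)\ge\Psi_{\lambda'}(c)$.
\end{proof}

\subsubsection*{Step 3: Large primes}

We need a standard case of Hal\'asz's inequality \cite{Halasz}, and include its short proof.

\begin{lemma}\label{lem:halasz}
Let $c_1,\dots,c_\ell\in\F_p$ be nonzero, with no value repeated more than $s$ times. A uniformly random subset has sum $0$ with probability at most $1/p+Cs\ell^{-3/2}$.
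\end{lemma}
\begin{proof}
Define $\Delta$ and $T$ as above, with $q=p$. The probability is at most $p^{-1}\sum_b\ee^{-\Delta(b)/4}$. Parseval's identity gives $|T(\ell/2)|\le4ps/\ell$. Also $T(\ell/2)\ne\F_p$, because $\Delta$ has average $\ell$. For $0<t\le\ell/2$, the argument for \eqref{eq:kneser} with $j=\lfloor\sqrt{\ell/(2t)}\rfloor$ gives $|T(t)|\le1+12ps\sqrt t\,\ell^{-3/2}$. Integrate against $\frac14\ee^{-t/4}dt$. The range $t>\ell/2$ adds at most $\ee^{-\ell/8}$ to the probability.
\end{proof}

\begin{lemma}\label{lem:large}
The probability that the columns of $\M$ are independent over $\Q$ but dependent modulo some prime $p>P$ is $O(n^{-1/6})$.
\end{lemma}
\begin{proof}
Suppose that this happens, and that the conclusions of Lemmas \ref{lem:reg} and \ref{lem:sparse} hold. Fix such a $p$ and a nonzero $c\in\F_p^\theta$ with $\M c=0$. The plan is to find rows of $\M$ that can be hidden without changing the kernel, and then to show that hidden rows are unlikely to preserve it.

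\emph{Parameters.} The support $U$ of $c$ has size $u>\theta/L^2$. Call a cell \emph{rich} if $|S_a\cap U|\ge m/(3L^2)$. At any other cell, $|(\A1_U)_a|\ge u/(2n)$. So all but $CnL^2$ cells are rich.

Let $s_0\le2m$ be the largest number of times that $c$ takes one nonzero value within one set $S_a$. If $s_0\le m^{0.2}$, put $s=m^{0.2}$, $h=1$ and $I=\{1\}$. Otherwise put $s=s_0$ and $h=\lceil sm^{-0.1}\rceil\le3m^{0.9}$, and let $I$ consist of $h$ elements of one set $S_a$ on which $c$ is constant. Let $\M_I$ be obtained by replacing the columns in $I$ by their sum. It has $\theta-h+1$ columns, which are independent over $\Q$. We identify its kernel with the kernel vectors of $\M$ that are constant on $I$.

\emph{Hiding rows.} Let $\pi$ be a list of $h$ triples $(x_j,y_j,y_j')$ with $y_j\ne y_j'$ and with distinct $x_j$. Let $\M_{I,\pi}$ be obtained from $\M_I$ by replacing the rows $(x_j,y_j)$ and $(x_j,y_j')$ by their sum, for each $j$. Put $U_j=S_{x_j,y_j}\cup S_{x_j,y_j'}$. Call a vector \emph{admissible} if on each $U_j$ it has at least $m/(3L^2)$ nonzero entries and takes no nonzero value more than $2s$ times. We claim that for at least a $(2L^2)^{-h}$ fraction of all lists of $h$ triples, the $x_j$ are distinct and:
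\begin{quote}
$(*)$ $\M_{I,\pi}$ has independent columns over $\Q$. Modulo $p$ it has the same kernel as $\M_I$, and this kernel contains an admissible vector.
\end{quote}
Let $\Lambda$ be the lattice of integer vectors $z$ with $z^T\M_I=0$ and $z_{x,1}=0$ for $x\ge2$. There are $\theta+1$ free coordinates and $\theta-h+1$ equations, so $\Lambda$ has rank at least $h$. It is saturated, so its reduction $\bar\Lambda$ modulo $p$ has dimension at least $h$. An element of $\bar\Lambda$ of weight $0$ is constant on the first block and zero elsewhere. It is orthogonal to a column outside $I$, so it is zero. By Lemma \ref{lem:sparse}(b), every nonzero element of $\bar\Lambda$ has weight above $\theta/L^2$.

Choose the triples in turn, with rich cells in distinct blocks, so that the functionals $z\mapsto z_{x_j,y_j}-z_{x_j,y_j'}$ are independent on $\bar\Lambda$. At each step some nonzero $z\in\bar\Lambda$ is annihilated by the earlier functionals. Of the $n\theta$ triples, at least $n\sum_xu_x>n\theta/L^2$ have $z_{x,y}\ne z_{x,y'}$. At most $hn^2+Cn^2L^2=o(n\theta/L^2)$ use an earlier block or a cell that is not rich. So at least a $1/(2L^2)$ fraction is available at each step.

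For such a list, the functionals are also independent over $\Q$. Over either field, and for each $j$, there is thus a dependence $z$ among the rows of $\M_I$ on which only the $j$th functional is nonzero. It expresses the row $(x_j,y_j)$ through the rows of $\M_{I,\pi}$. So the two matrices have the same row space over both fields. The vector $c$ is admissible, and the claim follows.

\emph{Revealing the hidden rows.} Now fix $s$ and $\pi$, and drop all assumptions on $f$. Condition on the sets $U_j$ and on the sets $S_a$ of all cells not in $\pi$. We bound the probability that $(*)$ holds for some $I$ and some $p>P$.

If $h=1$ there is one choice of $I$. Otherwise $I$ ranges over the $h$-subsets of those conditioned sets that have at most $4m$ elements, so there are at most $mn\binom{4m}h$ choices. For each $I$ the matrix $\M_{I,\pi}$ is known. For $(*)$ to hold it must have a nonzero maximal minor, and $p$ must divide that minor. The minor is at most $(hm)^\theta$ in absolute value, which leaves at most $C\theta^{0.55}L\le Cm^{1.1}L$ primes $p>P$.

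For each such prime, fix an admissible kernel vector of $\M_{I,\pi}$, if one exists. Under $(*)$ it has sum $0$ over every $S_{x_j,y_j}$. These sets are independent uniform subsets of the $U_j$. By Lemma \ref{lem:halasz}, this has probability at most $(CsL^3m^{-3/2})^h$.

Finally, average over $\pi$ and use the claim. The case $h=1$ has probability at most
\[
2L^2\cdot Cm^{1.1}L\cdot CL^3m^{-1.3}=O(n^{-1/6}).
\]
For each of the at most $2m$ other values of $s$, we have $h\ge m^{0.1}$ and $\binom{4m}h\le(4\ee m^{1.1}/s)^h$. The probability is then at most $m^C(CL^5m^{-0.4})^h$, which is negligible.
\end{proof}

\subsubsection*{Step 4: Denominators are small}

Call $\M$ \emph{good} if its columns are independent and every $c\in\Q^\theta$ with $\M c$ integral has a common denominator at most $n$.

\begin{proposition}\label{prop:good}
$\M$ is good with probability $1-O(n^{-1/6})$.
\end{proposition}
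\begin{proof}
Assume the conclusion of Lemma \ref{lem:sparse}(a). Let $n<q\le nP$, and suppose that $c\in\Z_q^\theta$ has order $q$ and $\M c=0$. For $b\ne0$, some multiple of $bc$ has prime order $p$, and so corresponds to a nonzero kernel vector modulo $p$. Hence $c$ is dense. Summing a block of $\M c$ gives $\sum_ec_e=0$.

The units of $\Z_q$ act freely on vectors of order $q$. Apply Lemma \ref{lem:count} to a set of at most $q^{\theta-1}/\varphi(q)$ representatives. It shows that such a $c$ exists with probability at most $\ee/(q\varphi(q))+0.95^\theta$. Since $\varphi(q)\ge\sqrt{q/2}$, the sum over $q$ is $O(n^{-1/2})$.

Outside these events the columns are independent over $\Q$, because $q$ may be a prime. Exclude also the event of Lemma \ref{lem:large}. Suppose that $\M c$ is integral and that $c$ has order greater than $n$ in $(\Q/\Z)^\theta$. Then some multiple of $c$ has an order that is either a prime above $P$ or an integer in $(n,nP]$. Both have been excluded.
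\end{proof}

\subsubsection*{Step 5: Exchanging a column}

Call a response vector \emph{extra} if it lies in the column span but is not a column. Let $\mathcal R=\{\pm a/b:a,b\in[n]\}$. We first show that, with probability $1-O(n^{-1/6})$,
\begin{quote}
$(**)$ $\M$ is good, and for every extra vector $g=\M c$ at least $\theta/(2L^2)$ entries of $c$ lie outside $\mathcal R\cup\{0\}$.
\end{quote}
Let $\M$ be good and let $g=\M c$ be extra. Then $c$ is rational with at least two nonzero entries, and $g$ has exactly $m$ nonzero entries. Lemma \ref{lem:sparse}(a), applied with a sufficiently large prime, shows that $c$ has more than $\theta/L^2$ nonzero entries. So if $(**)$ fails for $g$, at least $\theta/(2L^2)$ entries of $c$ lie in $\mathcal R$.

Fix a prime $p\in[P,2P]$. Since $\M$ is good, $c$ can be reduced modulo $p$. Its entries in $\mathcal R$ stay nonzero, so the reduction is dense by Lemma \ref{lem:sparse}(a). The fraction of $\F_p^\theta$ with this many entries in the image of $\mathcal R$ is at most $2^\theta(2n^2/p)^{\theta/(2L^2)}\le\ee^{-\theta}$. Lemma \ref{lem:count} and a union bound over $g$ give probability at most $n^m(\ee^{1-\theta}+0.95^\theta)$, which is exponentially small. This proves the claim about $(**)$.

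Now condition on the columns being independent, so that $\M$ is uniform among independent $\theta$-tuples of response vectors. Choose $i\in[\theta]$ uniformly. Replace $M_i$ by a uniformly random response vector that lies in the column span but not in the span of the other columns. Call the result $\M'$. This step resamples uniformly among the tuples with the same span and the same other columns. So $\M'$ has the same distribution as $\M$.

Suppose that $\M$ is good and that $M_i$ is replaced by an extra vector $g=\M c$, where $c_i=a/b$ in lowest terms. Then $|b|\le n$. In the basis $\M'$, the vector $M_i$ has coefficient $b/a$ on $g$. So if $\M'$ is good too, then $|a|\le n$ and $c_i\in\mathcal R$.

Let $\M$ satisfy $(**)$ and have $N\ge1$ extra vectors. For each $i$ there are at most $N+1$ possible replacements. At least $N\theta/(2L^2)$ pairs $(i,g)$ have $c_i\notin\mathcal R\cup\{0\}$. So $\M'$ fails to be good with probability at least $\frac{N}{2L^2(N+1)}\ge\frac1{4L^2}$. Therefore
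\[
\PP\big((**)\text{ holds and an extra vector exists}\big)\le4L^2\,\PP(\M'\text{ is not good})=O(L^2n^{-1/6}).
\]
This proves Theorem \ref{thm:rigid}. \qed

\subsection{Proof of Proposition \ref{prop:lp}}

Here $m=n$. Define a norm on $\R^\theta$ by
\[
|c|_*=\min\{\|c'\|_1+\sqrt n\,\|c''\|_2:\ c=c'+c''\}.
\]
It does not increase when coordinates are set to zero. On the event of Lemma \ref{lem:reg}, $\|\A c\|_1\le Kn|c|_*$ for all $c$. We prove a matching lower bound, treating nearly sparse vectors separately as in \cite{RV}.

\begin{lemma}\label{lem:l1}
For $\theta\le(1-\varepsilon)n^2$ there is $\kappa=\kappa(\varepsilon)>0$ such that, with high probability, $\|\A c\|_1\ge\kappa n|c|_*$ for all $c\in\R^\theta$.
\end{lemma}
\begin{proof}
\emph{A deterministic bound.} Let $G(c)=\sum_a\|c|_{S_a}\|_2$. We claim that, on the event of Lemma \ref{lem:reg},
\begin{equation}\label{eq:G}
G(c)\ge\frac{n|c|_*}{2(1+K^2)}.
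\end{equation}
Let $c'$ consist of the $n$ entries of largest modulus, and let $c''=c-c'$. Integrating \eqref{eq:exp} over the sets $\{e:|c'_e|>r\}$ gives
\[
G(c)\ge\sum_a\max_{e\in S_a}|c_e'|\ge\frac{n\|c'\|_1}{1+K^2}.
\]
This suffices unless $\sqrt n\|c''\|_2>\|c'\|_1$. In that case $\|c''\|_\infty\le\|c''\|_2/\sqrt n$, so the vector $w$ with $w_e=(c_e'')^2$ has $\|w\|_2^2\le\|w\|_1^2/n$. H\"older's inequality and \eqref{eq:l2} give
\[
G(c)\ge\sum_a\sqrt{(\M w)_a}\ge\frac{\|\M w\|_1^{3/2}}{\|\M w\|_2}\ge\frac{n^{3/2}\|c''\|_2}{\sqrt{1+K^2}},
\]
which proves \eqref{eq:G}.

\emph{Sparse vectors.} Let $s=\lfloor n^{3/2}\rfloor$, and let $\Sigma$ be the set of vectors with at most $s$ nonzero entries and $|c|_*\le1$. They satisfy $\|c\|_1\le n^{1/4}$. Fix a pairing of the labels, leaving one out if $n$ is odd, and use it in every block. Put
\[
Y(c)=\sum_{\text{pairs }\{a,a'\}}|(\M c)_a-(\M c)_{a'}|\le\|\A c\|_1 .
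\]
Condition on the unions $S_a\cup S_{a'}$. Then $Y(c)=\sum_j|\ip{\sigma_j}c|$, where the $\sigma_j$ are independent vectors of random signs supported on the unions. By Khintchine's inequality, the conditional mean of $Y(c)$ is at least $\frac12\sum_a\|c|_{S_a}\|_2$, summed over the paired cells. The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT} give, conditionally,
\[
\EE\sup_{c\in\Sigma}|Y(c)-\EE Y(c)|\le4\,\EE\sup_{c\in\Sigma}\Big|\Big\langle\sum_j\sigma_j,c\Big\rangle\Big|\le4n^{1/4}\,\EE\Big\|\sum_j\sigma_j\Big\|_\infty\le Cn^{3/4}\sqrt L .
\]
The last step holds because each coordinate is a sum of at most $n$ independent signs. Two pairings cover all labels. So by Markov's inequality, with high probability $2\|\A c\|_1\ge\frac12G(c)-o(n)$ on $\Sigma$. By \eqref{eq:G} and homogeneity, there is an absolute constant $\kappa_1\in(0,1)$ such that $\|\A c\|_1\ge\kappa_1n|c|_*$ whenever $c$ has at most $s$ nonzero entries.

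\emph{Other vectors.} Let $|c|_*=1$. Now let $c'$ consist of the $s$ entries of largest modulus, and let $c''=c-c'$. Then $c'\in\Sigma$, so $\|c''\|_\infty\le2n^{-5/4}$. Put $\eta=\kappa_1/(4K)$. If $\sqrt n\|c''\|_2\le\eta$, then
\[
\|\A c\|_1\ge\kappa_1n(1-\eta)-Kn\eta\ge\kappa_1n/2.
\]
Let $\Omega$ be the set of the remaining unit vectors.

Fix $c\in\Omega$ and a small constant $\tau$. Let $\xi$ be a Cauchy variable of scale $n/\tau$, so that $\EE\,\ee^{i\xi v}=\ee^{-n|v|/\tau}$. The function $F(r)=\exp(-\frac1{2n}\sum_e(1-\cos rc_e))$ is the characteristic function of a compound Poisson variable $W$. Hence for every $r$,
\[
\EE F(\xi-r)=\EE\,\ee^{-irW}\ee^{-n|W|/\tau}\le\EE F(\xi).
\]
For $|r|\le n^{5/4}$, the entries of $c''$ alone give $F(r)\le\exp(-r^2\eta^2/(10n^2))$. The density of $\xi$ is at most $\tau/(\pi n)$, and $\PP(|\xi|>n^{5/4})=o(1)$. So $\EE F(\xi)\le2\tau/\eta$.

Apply Lemma \ref{lem:fourier} to the characters $v\mapsto\ee^{i\xi_yv}$, with independent copies $\xi_y$ of $\xi$. Centering $\M$ changes only a phase. Averaging over the $\xi_y$ and multiplying over the blocks gives
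\[
\PP(\|\A c\|_1\le2\tau n)\le\ee^{2n^2}\,\EE\,\ee^{-n\|\A c\|_1/\tau}\le\ee^{2n^2}(2\tau/\eta)^{n(n-1)}.
\]
The set $\Omega$ contains a $(\tau/K)$-net for $|\cdot|_*$ with at most $(3K/\tau)^{(1-\varepsilon)n^2}$ points. If $\tau$ is small in terms of $\varepsilon$, the union bound over the net tends to $0$. The upper bound $\|\A c\|_1\le Kn|c|_*$ then gives $\|\A c\|_1\ge\tau n$ on all of $\Omega$.
\end{proof}

Take $t\ge16$ with $2K/\sqrt t<\kappa$. Except with probability $\theta^2t^5n^{-5}=o(1)$, no two columns agree in five of the first $t$ blocks. Assume this, and the conclusions of Lemmas \ref{lem:reg} and \ref{lem:l1}.

Let $v$ be as in the proposition, and write $v-M_e=\M c$. The block sums vanish, so $\sum_{e'}c_{e'}=0$ and $\M c=\A c$. Let $\zeta$ be supported on the cells of $M_e$, with value $n/t-1$ in the first $t$ blocks and $-1$ in the others. Since $v$ is a table that agrees with $M_e$ on the first $t$ blocks,
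\[
\ip\zeta{\M c}=\sum_x(1-v_{x,f(x,e)})=\tfrac12\|\A c\|_1 .
\]
The entries of $\zeta$ sum to $0$, so $\M^T\zeta=\A^T\zeta$. As $\|\zeta\|_2\le n/\sqrt t$, we get $\|\M^T\zeta\|_2\le Kn^{3/2}/\sqrt t$. Entry $e$ of $\M^T\zeta$ is $0$, and the other entries have modulus at most $\max(4n/t,L)\le Kn/\sqrt t$. By the definition of $|\cdot|_*$,
\[
\kappa n|c|_*\le\|\A c\|_1=2\ip{\M^T\zeta}c\le\frac{2Kn}{\sqrt t}\,|c|_* .
\]
So $c=0$. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

As in the proof of Theorem \ref{thm:main}, we may assume that the mechanisms are separating and rigid and that the distributions are generic.

\emph{Correctness.} Suppose for now that $B_v$ and $V_v$ are computed exactly. Inductively, $W$ is closed under taking parents, so $X_W$ follows the submodel on $W$. If $v$ has a child in $W$, then Lemma \ref{lem:nonsink} shows that $B_v$ is its Markov blanket in $W$ and that $\dim V_v=n^{|B_v|}(n-1)+1$. So $v$ is not chosen. If $v$ has no child in $W$, then $B_v=Pa_v$ by separation, and $V_v$ is the column span of $\M_v$ by Lemma \ref{lem:hull}. So $v$ can be chosen, and the outputs $Pa_v$ and $\theta_v$ are correct.

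Let $v$ be a non-source with $\theta_v\le(1-\varepsilon)n^2$. The first $n$ blocks of $\M_v$ form the matrix of a uniformly random mechanism with $m=n$. With high probability it satisfies Theorem \ref{thm:rigid} and Proposition \ref{prop:lp}. Then the projection $V_v\to V'$ is injective, every column is recorded, and nothing else is. Solving for $w_v$ loses only polynomially many bits, by Cramer's rule.

\emph{Small values are zero.} Put $N=n^d$ and $R=2^{N+1}N^{N+1}$. We claim that with high probability the following holds for each of the at most $d2^d$ tables $T$ of one variable given some others, and for each integer vector $z$ with $\|z\|_2\le R$:
\begin{equation}\label{eq:gap}
\ip zT=0\quad\text{or}\quad|\ip zT|\ge2^{-n^{C}},
\end{equation}
where $C$ depends only on $d$.

Write each $w_i$ as a normalized vector of independent standard exponential variables. With high probability all of these lie in $[n^{-d-1},n]$. Each entry of $T$ is a ratio of integer polynomials of degree $d$ in these variables, with denominator between $n^{-C}$ and $n^C$. Clearing denominators turns $\ip zT$ into an integer polynomial of degree at most $dN$.

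A nonzero integer polynomial $\Phi$ of degree at most $j$, in independent variables with densities at most $1$, satisfies $\PP(|\Phi|<\delta^j)\le2j\delta$ for $0<\delta<1$. To see this, factor $\Phi$ over $\mathbb C$ in its last variable. Each monic linear factor has modulus below $\delta$ with conditional probability at most $2\delta$, and the leading coefficient is handled by induction on the number of variables. Taking $\delta=(3R)^{-N}n^{-d-1}$ and a union bound over $z$ and $T$ proves \eqref{eq:gap}.

\emph{Lattice reduction.} On the same event all joint probabilities are at least $n^{-C}$. So the tables can be computed from the input with a loss of $O(\log n)$ bits. By \eqref{eq:gap} we can decide which entries are equal, and this gives $B_v$.

Let $T=\mat{X_v|X_{B_v}}$. In both cases above, $V(T)$ is spanned by $0/1$ vectors. By Cramer's rule, the space of relations of $T$ has a basis of integer vectors of norm at most $N^N$. Let $r$ be its dimension. Compute an integer vector $\hat T$ with $\|\hat T-2^bT\|_\infty\le1$, and consider the lattice of vectors $(z,\ip z{\hat T})$ with $z$ integral. It contains $r$ independent vectors of norm at most $2N^{N+1}$.

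The algorithm of \cite{LLL} finds in polynomial time a basis whose first $r$ vectors have norm at most $2^{N/2}$ times this bound, and hence at most $R$. Conversely, a lattice vector of norm at most $R$ has $|\ip zT|\le2^{1-b}NR$. For a suitable $b=n^{O_d(1)}$, \eqref{eq:gap} forces $\ip zT=0$. So the basis vectors of norm at most $R$ give exactly a basis of the relations, and their orthogonal complement is $V(T)$.

Finally, the algorithm solves at most $dn^t$ linear programs, each with rational data of polynomial length. \qed

\end{document}
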